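# A Short Proof of the Generalization Bound for k-Partite Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Rajaram and Agarwal bounded the gap between the empirical and expected errors of a k-partite ranking algorithm in terms of rank-shatter coefficients. We give a short proof of their theorem and reduce the bound by more than half. When training instances are swapped with independent copies, the difference between the two empirical errors is exactly linear in the signs that record the swaps. Given this identity, the proof needs only Jensen's inequality, Markov's inequality and the estimate $\cosh u\le e^{u^2/2}$.

## 1 Introduction

Suppose that a tea buyer has graded a few hundred lots on a scale from 1 to $k$. She uses these grades to fit a score that will sort next season's lots from best to worst. To assess the score, she counts the pairs of old lots that it puts in the wrong order, charging more when their grades are far apart. How much does this count tell her about next season? There are two reasons for caution. The score was chosen using the same lots on which it is assessed. Moreover, each lot belongs to many pairs, so the terms in her count are dependent.

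Rajaram and Agarwal [8] answered this question in their contribution to the NIPS 2005 Workshop on Learning to Rank. Their main result, Theorem 2 of [8], is a distribution-free bound for algorithms that choose from an arbitrary class of ranking functions. They defer its proof to a technical report, which we have not seen, and describe the method as similar to that of Agarwal et al. [1] for $k=2$. The proof in [1] introduces a second sample by means of Chebyshev's inequality and a variance bound for functions with bounded differences. It then swaps instances between the samples, reduces to finitely many functions, and applies McDiarmid's inequality [7].

Several other approaches to such bounds are available. Hoeffding's representation of a U-statistic reduces the problem to independent sums [2, 3], and in its multi-sample form gives a bound governed by the smallest class. Maurer and Pontil [6] treat Lipschitz statistics by Gaussian comparison. Closest to our argument are the Rademacher bounds of Usunier, Amini and Gallinari [9] for the area under the ROC curve, and of Yang et al. [11] for its multiclass version. That approach has three parts: McDiarmid's inequality for the largest deviation, a symmetrization of its mean, and an estimate of the resulting Rademacher average.

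The ingredients of our proof have precedents. The second sample goes back to Vapnik and Chervonenkis [10]. Symmetrization inside a convex function is classical [4, Lemma 6.3], as is bounding a maximum of exponentials by their sum [5]. The sign identity (4) below is a form of the one behind the averaged signs $(\sigma_i+\sigma_j)/2$ in [9] and [11, Lemma 8].

Our contribution is to use this identity, as an equality, inside an exponential moment. The moment then factors over the training examples, so one calculation deals with both the choice of the function and the dependence between pairs. No variance bound, bounded-differences inequality, martingale or representation of U-statistics is needed.

Section 2 recalls the ranking errors of [8]. Section 3 states and proves the bound.

## 2 k-Partite Ranking Error

Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{1,\dots,k\}$, and let $\mathcal D_l$ be the law of an instance given that its rating is $l$. A sample $S\sim\mathcal D^M$ consists of instances $\mathbf x=(x_1,\dots,x_M)$ and ratings $S_Y=\mathbf y=(y_1,\dots,y_M)$. Fix $\alpha\ge0$. For $f:\mathcal X\to\mathbb R$, put

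$$\lambda(f,x,x')=\mathbf I_{\{f(x)<f(x')\}}+\tfrac12\mathbf I_{\{f(x)=f(x')\}}.$$

**Definition 1 (Skew vector).** Let $n_l$ count the occurrences of $l$ in $\mathbf y$. The skew vector $\boldsymbol\rho=\boldsymbol\rho(\mathbf y)$ has entries $\rho_l=n_l/M$. We write

$$\gamma(\boldsymbol\rho)=\sum_{l<m}\rho_l\rho_m,\qquad C(\mathbf y)=\sum_{l<m}n_ln_m=M^2\gamma(\boldsymbol\rho).$$

**Definition 2 (Empirical ranking error).** Let $w_{ij}=|y_i-y_j|^\alpha/C(\mathbf y)$ when $y_i\ne y_j$, and let $w_{ij}=0$ otherwise. The empirical error of $f$ is

$$\widehat R_\alpha(f;S)=\sum_{(i,j):\,y_i<y_j}w_{ij}\,\lambda(f,x_j,x_i).$$

When $\mathbf y$ is fixed, we abbreviate this to $L_f(\mathbf x)$.

**Definition 3 (Expected ranking error).** The expected error of $f$ at $\boldsymbol\rho$ is

$$R_\alpha(f;\boldsymbol\rho)=\frac1{\gamma(\boldsymbol\rho)}\sum_{l<m}\rho_l\rho_m(m-l)^\alpha\,\mathbf E_{x\sim\mathcal D_l,\,x'\sim\mathcal D_m}\,\lambda(f,x',x),$$

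where terms with $\rho_l\rho_m=0$ are omitted.

Both errors are defined only when at least two distinct ratings occur, and assertions about them are regarded as vacuous otherwise.

Given $S_Y=\mathbf y$, the instances are independent and $x_i\sim\mathcal D_{y_i}$. There are $n_ln_m$ pairs with ratings $(l,m)$, so every fixed $f$ satisfies

$$\mathbf E\big[L_f(\mathbf x)\mid S_Y=\mathbf y\big]=R_\alpha(f;\boldsymbol\rho(\mathbf y)).\tag{1}$$

## 3 Generalization Bound

The size of a function class is measured by the number of ways in which it can compare instances of different ratings.

**Definition 4 (k-Partite rank-shatter coefficient [8]).** Given sequences $\mathbf x^{(l)}\in\mathcal X^{n_l}$ for $1\le l\le k$, let $\mathbf K_f$ be the family of matrices

$$\Big[\lambda\big(f,x^{(m)}_j,x^{(l)}_i\big)\Big]_{i\le n_l,\;j\le n_m},$$

indexed by the pairs $l<m$. The coefficient $r(\mathcal F,n_1,\dots,n_k)$ is the maximum of $|\{\mathbf K_f:f\in\mathcal F\}|$ over all such sequences.

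Following [8], put

$$C_{l,\alpha}(\mathbf y)=\frac1{\gamma(\boldsymbol\rho)}\sum_{m\ne l}|m-l|^\alpha\rho_m .$$

**Theorem 1.** *Let $\mathcal F$ be any class of real-valued functions on $\mathcal X$. Let an algorithm assign to each sample $S$ a function $f_S\in\mathcal F$, with $(S,x)\mapsto f_S(x)$ measurable. For every $\mathcal D$, every $\alpha\ge0$ and every $0<\delta\le1$, the inequality*

$$\big|\widehat R_\alpha(f_S;S)-R_\alpha(f_S;\boldsymbol\rho(S_Y))\big|<\sqrt{2\left(\frac{\ln r(\mathcal F,2n_1,\dots,2n_k)+\ln(2/\delta)}{M}\right)\sum_{l=1}^k\rho_l(S_Y)\,C_{l,\alpha}(S_Y)^2}$$

*holds with probability at least $1-\delta$ over $S\sim\mathcal D^M$, where $n_l=M\rho_l(S_Y)$.*

Theorem 2 of [8] is the same statement with $8$ in place of the leading $2$ and with $\ln(4/\delta)$ in place of $\ln(2/\delta)$. It therefore follows from Theorem 1.

It suffices to prove the bound conditionally on $S_Y=\mathbf y$. Fix a sequence $\mathbf y$ of positive probability with $C(\mathbf y)>0$. All probabilities and expectations in the proof are conditional on it. Write $r=r(\mathcal F,2n_1,\dots,2n_k)$, and set

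$$c_i=\sum_jw_{ij}=\frac{C_{y_i,\alpha}(\mathbf y)}M,\qquad V=\sum_ic_i^2=\frac1M\sum_l\rho_l\,C_{l,\alpha}(\mathbf y)^2.$$

In this notation, the right side of the bound is

$$\varepsilon=\sqrt{2V\ln(2r/\delta)}.\tag{2}$$

Suppose that each position $i$ holds two instances, $x_i^{+1}$ and $x_i^{-1}$. A sign vector $\sigma\in\{\pm1\}^M$ divides them into the sample $\mathbf x^\sigma=(x_1^{\sigma_1},\dots,x_M^{\sigma_M})$ and its complement $\mathbf x^{-\sigma}$.

**Lemma 1 (Swapping is linear).** *For any such $2M$ instances, there is a set $A\subseteq\prod_i[-c_i,c_i]$ of at most $r$ vectors with the following property. For each $f\in\mathcal F$, some $a\in A$ satisfies*

$$L_f(\mathbf x^\sigma)-L_f(\mathbf x^{-\sigma})=\langle a,\sigma\rangle\qquad\text{for all }\sigma\in\{\pm1\}^M.\tag{3}$$

*Proof.* A pair with $y_i<y_j$ contributes $w_{ij}h(\sigma_i,\sigma_j)$ to the left side of (3), where

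$$h(u,v)=\lambda(f,x_j^{v},x_i^{u})-\lambda(f,x_j^{-v},x_i^{-u})\in[-1,1].$$

For $u,v\in\{\pm1\}$ we have

$$h(u,v)=\frac{h(1,1)+h(1,-1)}2\,u+\frac{h(1,1)-h(1,-1)}2\,v,\tag{4}$$

because the two sides agree when $u=1$ and both change sign under $(u,v)\mapsto(-u,-v)$. Both coefficients lie in $[-1,1]$, so summing over the pairs gives (3) with $|a_i|\le\sum_jw_{ij}=c_i$.

This vector $a$ is determined by $\mathbf K_f$ on the pooled instances, of which $2n_l$ have rating $l$. Hence at most $r$ vectors arise. ∎

*Proof of Theorem 1.* Let $\Delta=\widehat R_\alpha(f_S;S)-R_\alpha(f_S;\boldsymbol\rho)$, and let $t>0$. Draw all $2M$ instances independently, with $x_i^{\pm1}\sim\mathcal D_{y_i}$. Let $f_\sigma$ be the output of the algorithm on $(\mathbf x^\sigma,\mathbf y)$, and put

$$D_\sigma=L_{f_\sigma}(\mathbf x^\sigma)-L_{f_\sigma}(\mathbf x^{-\sigma}).$$

For each fixed $\sigma$, the sequences $\mathbf x^\sigma$ and $\mathbf x^{-\sigma}$ are independent copies of $\mathbf x$. By (1), $\mathbf E[D_\sigma\mid\mathbf x^\sigma]$ therefore has the same law as $\Delta$. Jensen's inequality gives

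$$\mathbf E\cosh(t\Delta)\le\mathbf E\cosh(tD_\sigma)\qquad\text{for every }\sigma.\tag{5}$$

Now fix the $2M$ instances. By Lemma 1, each $D_\sigma$ equals $\langle a,\sigma\rangle$ for some $a\in A$, and the set $A$ does not depend on $\sigma$. Thus

$$2^{-M}\sum_\sigma\cosh(tD_\sigma)\;\le\;\sum_{a\in A}2^{-M}\sum_\sigma\cosh\big(t\langle a,\sigma\rangle\big)\;=\;\sum_{a\in A}\prod_{i=1}^M\cosh(ta_i)\;\le\;re^{t^2V/2}.\tag{6}$$

The equality follows by expanding the product. The last step uses $\cosh u\le e^{u^2/2}$, which follows from the power series because $(2n)!\ge2^nn!$.

Averaging (5) over $\sigma$ and applying (6) gives $\mathbf E\cosh(t\Delta)\le re^{t^2V/2}$. Take $t=\varepsilon/V$. By Markov's inequality and (2),

$$\mathbf P\big(|\Delta|\ge\varepsilon\big)\le\frac{re^{t^2V/2}}{\cosh(t\varepsilon)}\le2re^{t^2V/2-t\varepsilon}=2re^{-\varepsilon^2/(2V)}=\delta.\qquad∎$$

**Remark 1 (Uniform convergence).** The same bound holds simultaneously for all $f\in\mathcal F$, provided the following suprema are measurable. Replace $\Delta$ by $\sup_f|L_f(\mathbf x)-R_\alpha(f;\boldsymbol\rho)|$ and $D_\sigma$ by $\sup_f|L_f(\mathbf x^\sigma)-L_f(\mathbf x^{-\sigma})|$. Then $\mathbf E[D_\sigma\mid\mathbf x^\sigma]$ is at least the value of $\Delta$ at $\mathbf x^\sigma$, so (5) still holds. The rest is unchanged, since $\cosh$ is even.

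**Remark 2 (Indexing of the matrices).** In [8], $\mathbf K_f$ is written with set braces. Its matrices must be read as retaining their indices $(l,m)$, as in Definition 4, since the theorem in [8] would otherwise be false. To see this, take $\alpha=0$, uniform ratings with $k\gg M^2$, and instances uniform on $[0,1]$ and independent of the ratings. With high probability all $M$ ratings are distinct. Then $V=4/M$ and all nonempty pooled matrices are $2\times2$, so the number of unindexed sets is bounded by an absolute constant. Yet a function that memorizes the ratings has empirical error $0$ and expected error $1/2$.

## 4 Conclusion

The empirical ranking error has degree at most two in the swap signs. Subtracting the error on the complementary sample cancels its even part and leaves a linear form. The dependence between pairs thus disappears at the symmetrization step, and the theorem of Rajaram and Agarwal follows, with smaller constants, from the single calculation (6). As in [8], the expected error is taken at the empirical class proportions.
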